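# A short proof of global convergence for the gradient sampling proximal bundle algorithm with exact and inexact information

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorems of Hoseini Monjezi and Nobakhtian for their gradient sampling proximal bundle algorithm. The objective is locally Lipschitz, and its values and gradients are known up to bounded errors. Suppose that the stopping tolerance is zero, that the convexification and proximal parameters are uniformly bounded above, and that the proximal parameters are bounded away from zero. Then the last serious iterate, or every accumulation point of the serious iterates if there are infinitely many, is stationary up to the gradient error. In the second case the lower bound can be replaced by the original assumption that the trial points stay within a fixed distance of the current iterate. The proof consists of one separation argument and one compactness argument. It uses no dual problem, aggregate subgradient or upper envelope model.

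**Keywords** Proximal bundle method · Gradient sampling · Inexact information · Nonconvex optimization · Global convergence

**Mathematics Subject Classification (2010)** 90C26 · 49J52 · 65K05

## 1 Introduction

Objective functions that come from a simulation or an inner optimization are often nonsmooth, nonconvex and computable only approximately. Convergence proofs for methods that handle all three features tend to be technical. This paper gives an elementary proof for one such method.

Bundle methods began in convex optimization [14]. They have been extended to nonconvex functions by shifting tangent planes down [16] and by convexifying the objective locally, as in the redistributed method [7]. Gradient sampling (GS) methods [2, 13] instead use gradients at random points near the iterate. The two techniques were combined for convex functions in [15].

Nonvanishing errors are treated for nonconvex bundle methods in [8, 11, 17], and GS with noise is the subject of [1]. Hoseini Monjezi and Nobakhtian [10] combined GS with the redistributed method and stated global convergence for locally Lipschitz functions with inexact information. Their result, [10, Theorems 1–3], is the one we prove.

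The closest analyses are [8, 10, 17]. They work with the aggregate subgradient, which is formed from the multipliers of the quadratic subproblem. In [10], stationarity is recovered through an upper envelope model, adapted from [9, 16], whose properties rest on [9, Lemma 5]. Null steps are handled there by showing that the optimal values of the subproblems increase and that consecutive directions approach each other. That computation treats the old planes as fixed, although they move whenever the convexification parameter changes.

We replace all of this by two observations on the decrease predicted by the model, valid under the parameter bounds described in the abstract.

- Near a point that is not approximately stationary, the predicted decrease is bounded away from zero. To see this, it suffices to evaluate the model at one fixed vector (Lemma 1).
- In an infinite run of null steps, it is not bounded away from zero. To see this, it suffices to compare two iterations whose directions are close (Lemma 2).

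Each theorem then takes a few lines. Moving planes cause no difficulty, and two hypotheses of [10] are not needed: a bounded level set and monotone proximal parameters.

Both observations have classical sources. Separating nearby gradients from the origin goes back to Goldstein [6] and underlies [2, 13]. Bounding a predicted decrease by a test step is the Cauchy point device of trust region methods [5]. The compactness argument is that of Cheney and Goldstein [3] and Kelley [12] for cutting planes. The quadratic margin in (4) below comes from [8]. Our contribution is to show that these ideas alone give the whole result.

Section 2 fixes notation and Section 3 recalls the algorithm. The complete proof is in Section 4. Section 5, on which the proof does not depend, shows that two boundedness assumptions cannot be omitted, and Section 6 concludes.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B(x,r)$ and $\bar B(x,r)$ for open and closed balls. Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, $\mathcal D$ is its set of points of differentiability, and $\partial f$ is its Clarke subdifferential. We use three standard facts [4, Chapter 2].

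- **(P1)** The set $\partial f(x)$ is nonempty, convex and compact, and it contains $\nabla f(x)$ if $x\in\mathcal D$.
- **(P2)** The map $\partial f$ is bounded on bounded sets.
- **(P3)** For every $x$ and $a>0$, we have $\partial f(y)\subseteq\partial f(x)+\bar B(0,a)$ for all $y$ close enough to $x$.

Let $\bar\theta\ge0$ be the bound on the gradient errors. A point $x$ is *approximately stationary* if
$$0\in\partial f(x)+\bar B(0,\bar\theta).$$
For $\bar\theta=0$ this is Clarke stationarity.

## 3 The gradient sampling proximal bundle algorithm

We recall the method of [10] for the problem
$$\min_{x\in\mathbb R^n}f(x).\tag{1}$$

Let $x^k$ be the current serious iterate. After $\ell$ null steps, the bundle consists of points $x_j^k\in\mathcal D$ indexed by $\mathcal L_\ell^k=\{0,\dots,m+\ell\}$. These are $x_0^k=x^k$, then $m$ sample points, then the $\ell$ null iterates. At each of them we store a value $\widehat f(x_j^k)$ and a vector $g_j^k$ with
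$$|\widehat f(x_j^k)-f(x_j^k)|\le\bar\delta,\qquad\|g_j^k-\nabla f(x_j^k)\|\le\bar\theta.\tag{2}$$

Put $s_j^k=x_j^k-x^k$. For a convexification parameter $\eta_\ell^k$, the $j$-th plane has slope $\xi_{j,\ell}^k=g_j^k+\eta_\ell^ks_j^k$ and is given by
$$h_{j,\ell}^k(d)=\widehat f(x_j^k)-\widehat f(x^k)+\frac{\eta_\ell^k}{2}\|s_j^k\|^2+\langle\xi_{j,\ell}^k,\,d-s_j^k\rangle.\tag{3}$$
In particular, $h_{0,\ell}^k(d)=\langle g_0^k,d\rangle$. The model of [10] is $\widehat f(x^k)+\max_jh_{j,\ell}^k(d)$. We have
$$h_{j,\ell}^k(0)=-e_j^k-\frac{\eta_\ell^k}{2}\|s_j^k\|^2,\qquad\text{where}\quad e_j^k=\widehat f(x^k)-\widehat f(x_j^k)+\langle g_j^k,s_j^k\rangle.$$
Hence the rule [10, (4)] for choosing $\eta_\ell^k$, which involves a constant $\omega>0$, says that
$$\eta_\ell^k\ge2\omega\qquad\text{and}\qquad h_{j,\ell}^k(0)\le-\frac\omega2\|s_j^k\|^2\quad\forall j\in\mathcal L_\ell^k.\tag{4}$$
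For a proximal parameter $\mu_\ell^k>0$, the direction $d_\ell^k$ and the predicted decrease $-v_\ell^k$ are defined by
$$d_\ell^k=\operatorname*{argmin}_{d\in\mathbb R^n}\Big\{\max_{j\in\mathcal L_\ell^k}h_{j,\ell}^k(d)+\frac{\mu_\ell^k}{2}\|d\|^2\Big\},\qquad v_\ell^k=\max_{j\in\mathcal L_\ell^k}h_{j,\ell}^k(d_\ell^k).\tag{5}$$

**Algorithm 1** (the method of [10], with stopping tolerance zero)

1. **Initialization.** Choose $m_L,\mu_\varepsilon\in(0,1)$, $\omega,\bar\varepsilon>0$, $m\in\mathbb N$ and $x^1\in\mathcal D$. Set $k=1$.
2. **Sampling.** Set $\ell=0$ and $\varepsilon_0=\bar\varepsilon$. Start a new bundle with $x^k$ and $m$ independent uniform samples from $B(x^k,\bar\varepsilon)\cap\mathcal D$.
3. **Direction.** Choose $\eta_\ell^k$ satisfying (4) and $\mu_\ell^k>0$, and solve (5). Stop if $v_\ell^k\ge0$. Otherwise put $y=x^k+d_\ell^k$.
4. **Serious step.** If $\widehat f(y)\le\widehat f(x^k)+m_Lv_\ell^k$, take $x^{k+1}\in\mathcal D\cap\bar B(y,\varepsilon_\ell)$, equal to $y$ when $y\in\mathcal D$, such that
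$$\widehat f(x^{k+1})\le\widehat f(x^k)+m_Lv_\ell^k.\tag{6}$$
Increase $k$ by one and go to Step 2.
5. **Null step.** Otherwise, with $j=m+\ell+1$, add to the bundle a point $x_j^k\in\mathcal D$, equal to $y$ when $y\in\mathcal D$, such that
$$\widehat f(x_j^k)>\widehat f(x^k)+m_Lv_\ell^k,\qquad\|s_j^k-d_\ell^k\|\le\varepsilon_\ell.\tag{7}$$
6. **Radius.** Set $\varepsilon_{\ell+1}=\mu_\varepsilon\varepsilon_\ell$ at regular intervals, and $\varepsilon_{\ell+1}=\varepsilon_\ell$ otherwise. Increase $\ell$ by one and go to Step 3.

**Remark 1** In [10] the intervals in Step 6 are governed by a counter. Like the proof given there, ours uses only that $\varepsilon_\ell\le\bar\varepsilon$ and that $\varepsilon_\ell\to0$ in an infinite run of null steps. As in [10], the theorems concern a given run, so the points required in Steps 4 and 5 are taken to have been found. We prove the conclusions for every run satisfying the hypotheses, whatever the samples are. In particular, they hold with probability one.

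## 4 Global convergence

By (4), no plane is positive at the origin. Comparing $d_\ell^k$ with $d=0$ in (5), and using the plane $j=0$, gives
$$\langle g_0^k,d_\ell^k\rangle\le v_\ell^k\le-\frac{\mu_\ell^k}{2}\|d_\ell^k\|^2\le0,\qquad\text{so}\qquad\|d_\ell^k\|\le\frac{2\|g_0^k\|}{\mu_\ell^k}.\tag{8}$$
By Step 2 and (7), if $\inf_\ell\mu_\ell^k>0$, then all bundle points at $x^k$ satisfy
$$\|s_j^k\|\le\bar\varepsilon+\frac{2\|g_0^k\|}{\inf_\ell\mu_\ell^k}.\tag{9}$$

**Lemma 1** *Suppose that $x^\ast$ is not approximately stationary, and let $\bar\eta,\bar\mu,R>0$. There are $r,\gamma>0$ such that $v_\ell^k\le-\gamma$ at every iteration with*
$$\|x^k-x^\ast\|\le r,\qquad\eta_\ell^k\le\bar\eta,\qquad\mu_\ell^k\le\bar\mu,\qquad\max_{j\in\mathcal L_\ell^k}\|s_j^k\|\le R.$$

*Proof* The compact convex set $\partial f(x^\ast)+\bar B(0,\bar\theta)$ does not contain $0$. So there are a unit vector $u$ and $a>0$ such that $\langle g,u\rangle\le-3a$ for all $g$ in this set. By (P3), choose $r\in(0,a/\bar\eta]$ such that $\partial f(y)\subseteq\partial f(x^\ast)+\bar B(0,a)$ whenever $\|y-x^\ast\|\le2r$. By (P2) and (2), one constant $K$ bounds $\|\xi_{j,\ell}^k\|$ at all the iterations considered. Fix $t>0$ with
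$$(K+a)t\le\frac{\omega r^2}{2}\qquad\text{and}\qquad\bar\mu t\le a.$$

We claim that every plane satisfies $h_{j,\ell}^k(tu)\le-at$.

- If $\|s_j^k\|\le r$, then $\|x_j^k-x^\ast\|\le2r$, so $\langle\xi_{j,\ell}^k,u\rangle\le-3a+a+\bar\eta r\le-a$. The claim follows because $h_{j,\ell}^k(0)\le0$.
- If $\|s_j^k\|>r$, then (4) gives $h_{j,\ell}^k(tu)\le-\omega r^2/2+Kt\le-at$.

Comparing $d_\ell^k$ with $d=tu$ in (5) now yields $v_\ell^k\le-at+\bar\mu t^2/2\le-at/2$. Take $\gamma=at/2$. ∎

**Lemma 2** *Suppose that $x^k$ is followed by infinitely many null steps, with $\sup_\ell\eta_\ell^k<\infty$ and $\inf_\ell\mu_\ell^k>0$. Then a subsequence of $\{v_\ell^k\}_\ell$ tends to $0$.*

*Proof* We omit the superscript $k$, except in $x^k$. By (8), the pairs $(d_\ell,v_\ell)$ are bounded, so a subsequence converges to some $(d^\ast,v^\ast)$ with $v^\ast\le0$. By (9), (P2) and (2), one constant $K$ bounds all $\|\xi_{j,\ell}\|$.

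Let $\ell<\ell'$. The null iterate with index $j=m+\ell+1$ is still in the bundle at iteration $\ell'$. Therefore (5), (3) and (7) give
$$v_{\ell'}\ge h_{j,\ell'}(d_{\ell'})\ge\widehat f(x_j)-\widehat f(x^k)-K\|d_{\ell'}-s_j\|\ge m_Lv_\ell-K\big(\|d_{\ell'}-d_\ell\|+\varepsilon_\ell\big).$$
Let $\ell<\ell'$ be consecutive indices of the subsequence and pass to the limit. We get $v^\ast\ge m_Lv^\ast$. Since $m_L<1$ and $v^\ast\le0$, it follows that $v^\ast=0$. ∎

A run either stops, makes infinitely many serious steps, or ends with infinitely many null steps. We take these cases in turn.

**Theorem 1** *If Algorithm 1 stops, then its last serious iterate is approximately stationary.*

*Proof* At the final iteration $v_\ell^k=0$. If $x^k$ were not approximately stationary, we could apply Lemma 1 with $x^\ast=x^k$ and any bounds $\bar\eta,\bar\mu,R$ valid for this one iteration. This would give $v_\ell^k<0$. ∎

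**Theorem 2** *Suppose that Algorithm 1 makes infinitely many serious steps, that $\eta_\ell^k\le\bar\eta$ and $\mu_\ell^k\le\bar\mu$ for all $k$ and $\ell$, and that at least one of the following holds:*

*(a) $\sup_{k,j}\|x_j^k-x^k\|<\infty$;*

*(b) $\inf_{k,\ell}\mu_\ell^k>0$.*

*Then every accumulation point of $\{x^k\}$ is approximately stationary.*

*Proof* Let $x^k\to x^\ast$ along $k\in\mathcal A$, and let $\ell_k$ be the inner iteration that produces $x^{k+1}$. The sequence $\{\widehat f(x^k)\}$ decreases by (6). It is bounded below along $\mathcal A$ by (2) and the continuity of $f$. Hence it converges, and (6) gives $v_{\ell_k}^k\to0$.

The vectors $s_j^k$ with $k\in\mathcal A$ are uniformly bounded. Under (a) this is assumed. Under (b) it follows from (9), because $\{g_0^k\}_{k\in\mathcal A}$ is bounded by (P2) and (2). If $x^\ast$ were not approximately stationary, Lemma 1 would give $v_{\ell_k}^k\le-\gamma<0$ for all large $k\in\mathcal A$, a contradiction. ∎

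**Theorem 3** *Suppose that $x^k$ is followed by infinitely many null steps, and that $\eta_\ell^k\le\bar\eta$ and $0<\underline\mu\le\mu_\ell^k\le\bar\mu$ for all $\ell$. Then $x^k$ is approximately stationary.*

*Proof* The bundle is bounded by (9). If $x^k$ were not approximately stationary, Lemma 1 with $x^\ast=x^k$ would give $v_\ell^k\le-\gamma<0$ for all $\ell$. This contradicts Lemma 2. ∎

**Remark 2** These statements contain [10, Theorems 1–3] under the standing assumptions of that paper.

(i) The constant $\bar\eta$ is that of [10, Remark 1]. Condition (a) follows from the assumption made at the start of [10, Section 4], that a ball of fixed radius about the iterate contains all trial points. The printed statement of [10, Theorem 2] does not repeat this assumption, nor does it say that $\bar\eta$ is independent of $k$. Section 5 shows that the statement is false if either convention is dropped.

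(ii) Theorem 2 needs no bounded level set. Accumulation points exist if the set $\{x:f(x)\le f(x^1)+2\bar\delta\}$ is bounded, since it contains every $x^k$.

(iii) The hypothesis $\mu_\ell^k\le\mu_{\ell+1}^k\le\bar\mu$ of [10, Theorem 3] implies ours, with $\underline\mu=\mu_0^k$.

(iv) If $\bar\theta=0$, all three theorems give Clarke stationarity, for any $\bar\delta$.

## 5 Examples

Both examples use $n=1$, $x^1=0$, $\omega=\bar\varepsilon=1/2$, exact gradients, and the least $\eta_\ell^k$ allowed by (4). Put
$$z_k=1-2^{1-k},\qquad y_k=k+3,\qquad p_k=2^ky_k^2.$$
Let $f$ be a smooth coercive function with
$$f(x)=-x\ \text{ on }[-1,3],\qquad f(y_k)=-z_k+p_k(y_k-z_k),\qquad f'(y_k)=p_k\quad(k\ge1).$$

Suppose that $x^k\in[0,z_k]$ and that its value is exact. The samples differ from $x^k$ with probability one, so by (4) the model near $d=0$ is given by the plane $h_{0,\ell}^k(d)=-d$. Hence $d_\ell^k>0$, and (8) gives $-d_\ell^k\le v_\ell^k<0$. Thus every plane is negative at $d_\ell^k$, and an exactly evaluated trial point in $[0,3]$ gives a serious step.

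In each example we show that $x^{k+1}\le z_{k+1}=z_k+2^{-k}$. By induction, $x^k$ then increases to a point of $(0,1]$. There $f'=-1$, so the limit is not stationary.

**Example 1** (Conditions (a) and (b) cannot both be omitted.) Let all values be exact. The initial planes have $e_j^k=0$, so $\eta_0^k=1$ and their slopes lie in $[-3/2,-1/2]$. Put $s=y_k-x^k\ge3$, let $\sigma$ be a subgradient of the initial model at $s$, and choose $\mu_0^k=-\sigma/s\in(0,1/2]$. Then $d_0^k=s$, and the step is null because $f(y_k)>0\ge f(x^k)$.

The new point has $e_{m+1}^k=(z_k-x^k)(1+p_k)\ge0$, so $\eta_1^k=1$. Choose $\mu_1^k=1$. The new plane is negative at $d_1^k$, which means that $(p_k+s)d_1^k<e_{m+1}^k+s^2/2$. Hence
$$d_1^k<z_k-x^k+\frac{1+y_k^2/2}{p_k}\le z_{k+1}-x^k.$$
This step is serious and $x^{k+1}\le z_{k+1}$. Throughout the run $\eta_\ell^k=1$ and $\mu_\ell^k\le1$, and the level sets of $f$ are bounded.

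**Example 2** (The bound $\bar\eta$ must be independent of $k$.) Let $\mu_\ell^k=1$ and $\bar\delta=2$. By (8), $d_\ell^k\le2$, so (a) and (b) hold. Let all values be exact, except that the value $f(x^k)$ is returned at a trial point with $d_\ell^k>2^{-k}$. The error is then $d_\ell^k\le\bar\delta$, and the step is null.

Write $s=d_\ell^k$ and $\eta=\eta_{\ell+1}^k$. The new plane is
$$d\mapsto(\eta s-1)d-\frac s2(\eta s-2),$$
and $\eta s>2$ by (4). It is negative at $d_{\ell+1}^k$, so $d_{\ell+1}^k<s/2$. After finitely many null steps we therefore have $d_\ell^k\le2^{-k}$. That step is serious and $x^{k+1}\le z_{k+1}$. For each $k$, the sequence $\{\eta_\ell^k\}_\ell$ is finite and hence bounded.

## 6 Conclusions

Under the boundedness assumptions of Theorems 1–3, the convergence theory of [10] reduces to two lemmas on the predicted decrease. Randomness plays no part in the proof. Differentiability is used only to ensure that $g_j^k\in\partial f(x_j^k)+\bar B(0,\bar\theta)$. So if approximate subgradients are available everywhere, the proof also covers the method without sampling or perturbation.

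The proof has two limits. Lemma 2 uses the fact that Algorithm 1 keeps all bundle points between serious steps, so it does not cover variants that compress the bundle. Also, as in [8, 10], boundedness of the convexification parameters is assumed. Example 2 shows that bounded errors alone do not guarantee it.
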